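# Maximum Principle at Nonregular Controls and Second-Order Optimality Conditions in Problems with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a smooth optimal control problem with endpoint and mixed constraints, in which the control gradients of the active mixed constraints are linearly independent along the minimizer only. In this setting, Arutyunov, Karamzin and Pereira obtained second-order conditions with the Hamiltonian maximized over the closure of the regular feasible controls. We extend these conditions to nonregular controls. At a Pontryagin minimum, normal or not, every critical direction has a multiplier that satisfies the second-order inequality and the maximum condition over a larger set. This set contains the controls that, after a displacement of size $\tau$ in that direction, become stably feasible on neighborhoods much wider than $\tau^2$. Under a controllability condition, neighborhoods of width comparable to $\tau^2$ contribute a new term to the second-order inequality. Both the threshold and the constant in this term are sharp. For generic $C^\infty$ mixed constraints consisting only of inequalities or only of equalities, a normal minimizer satisfies the maximum condition over the entire feasible set at almost every time at which the controllability condition holds. In the abnormal case, we prove the index conditions without convexity or global regularity.

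**Keywords:** optimal control; maximum principle; mixed constraints; second-order conditions

## 1. Introduction

This article deals with necessary conditions for control problems whose mixed equality and inequality constraints are regular near the optimal control but may be arbitrarily degenerate elsewhere. The question is what optimality says about the degenerate control values.

In [1], Arutyunov, Karamzin and Pereira showed that a normal global minimizer of this kind has a multiplier satisfying both the second-order inequality and a reduced maximum condition. As in the first-order results [2,3], the maximum is taken over the closure $\Theta$ of the regular points of the feasible set. For abnormal minimizers, their second-order inequality requires convexity, boundedness and global regularity in addition.

A nonregular control may become usable once the trajectory has been moved along a critical direction. A move of size $\tau$ costs $O(\tau^2)$, and this cost must be compared with the gain from the longest needle variation that the constraints then permit. Theorem 1 makes this comparison for a Pontryagin minimum, without normality. It enlarges the set in the maximum condition and, under a controllability condition, strengthens the second-order inequality. Corollary 1 treats the normal case. Corollary 2 recovers the unreduced maximum condition for generic constraints of a single type, under normality and controllability. In Example 1, a whole family of processes satisfies the conditions of [1], while Theorem 1 selects exactly the optimal ones. Theorem 2 removes the additional hypotheses of [1] in the abnormal case.

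The closest other result is due to Bonnans, Dupuis and Pfeiffer [4]. It concerns inequality constraints and uses the closure of the strictly feasible controls, which in that case is $\Theta$. For quadratic conditions with linearly independent gradients, see [5,6]; for control sets independent of the state, see [7]. These works also cover features not treated here, such as pure state constraints or variations of switching times. The first-order theory of nonregular mixed constraints admits measures or charges in the adjoint equation [8–10], whereas our adjoint function is Lipschitz. Lower semicontinuity has been used to obtain the Weierstrass condition by Sussmann [11] and, in the convex case, in [12]. We follow the idea, found in [11,13], of differentiating only a feedback through the reference control, and we use Fryszkowski's selection theorem [14]. The index approach comes from [15,16]. To our knowledge, the direction-dependent maximum condition and the additional second-order term are new.

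Section 2 states the problem. Section 3 defines normality and the new sets of controls. Section 4 contains the main theorem, its proof, its consequences and examples. Section 5 treats the index conditions, and Section 6 gives a summary.

## 2. Problem Formulation

The problem, posed on $[0,1]$, is

$$
\begin{cases}
\text{Minimize} & \varphi(p),\qquad p=(x_0,x_1)=(x(0),x(1)),\\
\text{subject to} & \dot x(t)=f(x(t),u(t),t),\quad u(t)\in U(x(t),t)\ \text{ a.e.},\\
& e_1(p)\le 0,\quad e_2(p)=0,
\end{cases}\tag{1}
$$

where $x\in\mathbb R^n$, controls are measurable and essentially bounded, and

$$U(x,t)=\{u\in\mathbb R^m:\ r_1(x,u,t)\le0,\ r_2(x,u,t)=0\}.$$

The mappings $e_i$ and $r_i$ take values in $\mathbb R^{k_i}$ and $\mathbb R^{q_i}$. Put $e=(e_1,e_2)$, $r=(r_1,r_2)$, $k=k_1+k_2$, $q=q_1+q_2$ and $w=(x,u)$. The following is assumed throughout.

**Hypothesis 1.** *The data $\varphi,e,f,r$ are of class $C^2$.*

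A feasible process $(\bar x,\bar u)$ is a *Pontryagin minimizer* if, for each $c>0$, there is $\varepsilon>0$ such that $\varphi(p)\ge\varphi(\bar p)$ for all feasible processes with $\|u\|_{L_\infty}\le c$ and $\|x-\bar x\|_C+\|u-\bar u\|_{L_1}\le\varepsilon$. Global and strong local minimizers have this property. After discarding inactive endpoint constraints, we may assume that $E:=(\varphi,e)$ vanishes at $\bar p$. Derivatives of $E$ are taken at $\bar p$, and $C:=\mathbb R_+^{1+k_1}\times\{0\}\subset\mathbb R^{1+k}$.

Let $\Gamma$ be the essential range of $t\mapsto(\bar x(t),\bar u(t),t)$, which is compact. Let $\mathcal T\subset(0,1)$ be the set of Lebesgue points of $\bar u$. For $t\in\mathcal T$, the point $(\bar x(t),\bar u(t),t)$ lies in $\Gamma$, and we abbreviate this argument to $(t)$. Let $J(x,u,t)=\{j:r^j(x,u,t)=0\}$.

**Definition 1** ([1]). The process is *regular* if, for every $\gamma\in\Gamma$, the gradients $(r^j)'_u(\gamma)$, $j\in J(\gamma)$, are linearly independent.

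Let $U_R(x,t)$ consist of the points of $U(x,t)$ that satisfy the Mangasarian–Fromovitz condition with respect to $u$. The set used in [1] is $\Theta=\operatorname{clos}U_R$.

A set-valued mapping $V$, possibly with empty values, is *lower semicontinuous* (lsc) if $\{(x,t):V(x,t)\cap O\neq\emptyset\}$ is open for each open $O$. Unions and pointwise closures preserve this property. Hence there is a largest lsc mapping $U^\circ\subseteq U$, and its values are closed. The mapping $U_R$ is lsc by the implicit function theorem, so

$$\Theta\subseteq U^\circ\subseteq U.$$

Put $\mathcal H=\psi f(x,u,t)$ and $\mathcal L=\langle\lambda,E(p)\rangle$, where $\lambda=(\lambda^0,\lambda_1,\lambda_2)$. Put also $\Delta f(t,v)=f(\bar x(t),v,t)-f(t)$.

**Definition 2.** The cone $\Lambda$ consists of all $\lambda\ne0$ with $\lambda^0\ge0$ and $\lambda_1\ge0$ for which there are a Lipschitz function $\psi$ and $\nu\in L_\infty$ such that

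$$\dot\psi=-\psi f'_x+\nu r'_x,\qquad \psi(0)=\mathcal L'_{x_0},\qquad \psi(1)=-\mathcal L'_{x_1},\tag{2}$$

$$\psi f'_u=\nu r'_u,\qquad \nu^j\ge0,\quad \nu^jr^j=0\quad(j\le q_1)\tag{3}$$

along the process, and

$$\Delta\mathcal H_\lambda(t,v):=\psi(t)\Delta f(t,v)\le0\qquad\forall\,t\in\mathcal T,\ v\in U^\circ(\bar x(t),t).\tag{4}$$

For a regular process, $\lambda$ determines $\psi$ and $\nu$. Every $\lambda\in\Lambda$ satisfies the maximum principle in the sense of [1].

## 3. Normality and Availability Conditions

For $h=(\delta x_0,\delta u)\in\mathcal X:=\mathbb R^n\times L_2([0,1];\mathbb R^m)$, let $\delta x=\delta x_h$ solve

$$\dot{\delta x}=f'_x(t)\delta x+f'_u(t)\delta u,\qquad \delta x(0)=\delta x_0.$$

Write $\delta p=\delta p_h=(\delta x(0),\delta x(1))$ and $\delta w=(\delta x,\delta u)$. The *critical cone* $\mathcal K$ consists of all $h$ such that $E'\delta p\in-C$ and, for a.e. $t$ and all $j\in J(t)$,

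$$(r^j)'_w(t)\delta w(t)\le0\ \text{ if } j\le q_1,\qquad (r^j)'_w(t)\delta w(t)=0\ \text{ if } j>q_1.$$

For $\lambda\in\Lambda$, set

$$\Omega_\lambda[h]^2=\mathcal L''_{pp}[\delta p]^2-\int_0^1\big(\mathcal H''_{ww}(t)-\nu(t)r''_{ww}(t)\big)[\delta w(t)]^2\,dt.$$

**Remark 1.** The inequality $\varphi'\delta p\le0$ is missing from the cone as printed in [1], and we read that paper with it included. It cannot be omitted, as the minimization of $x(0)-x(0)^2$ subject to $0\le x(0)\le1$ shows.

Let $\mathcal N_r$ be the subspace of all $h$ with $(r^j)'_w(t)\delta w(t)=0$ for a.e. $t$ and all $j\in J(t)$. Put

$$\mathcal N=\{h\in\mathcal N_r:e'\delta p=0\},\qquad \mathcal N_0=\{h\in\mathcal N_r:E'\delta p=0\}=\mathcal K\cap(-\mathcal K).$$

The controllability matrix $Q$ of [1] is a Gram matrix of the map $h\mapsto e'\delta p$ on $\mathcal N_r$. We use only $\operatorname{rank}Q$, which is the rank of this map. A regular process is *normal* if $\operatorname{rank}Q=k$.

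We now describe the controls that can be used after a critical displacement. A *critical sequence* $\mathbf h=\{(\tau_i,h_i)\}$ consists of positive numbers $\tau_i\to0$ and elements

$$h_i=\sum_{\iota=1}^{l} z_i^\iota g_\iota,$$

where $g_1,\dots,g_l\in\mathcal K$ are fixed and $z_i\in\mathbb R^l_+$ converges. Its *limit* is $h=\lim h_i$. For instance, one may take $h_i=h$ for any $h\in\mathcal K$. Put

$$\bar x_i(t)=\bar x(t)+\tau_i\,\delta x_{h_i}(t).$$

We call $v\in\mathbb R^m$ *available* on a sequence of sets $Z_i\subset\mathbb R^n\times\mathbb R$ if

$$\sup_{(x,s)\in Z_i}\operatorname{dist}(v,U^\circ(x,s))\to0.$$

It suffices to verify this with $U_R$ in place of $U^\circ$.

**Definition 3.** The set $\Theta_{\mathbf h}(t)$ consists of all $v$ that, for every $R>0$, are available on the closed balls of radius $R\tau_i^2$ centered at $(\bar x_i(t),t)$. The closure of the union of these sets over all critical sequences is denoted by $\widehat\Theta(t)$.

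Since $U^\circ$ is lsc and $U$ has a closed graph,

$$\Theta(\bar x(t),t)\subseteq U^\circ(\bar x(t),t)\subseteq\Theta_{\mathbf h}(t)\subseteq\widehat\Theta(t)\subseteq U(\bar x(t),t).\tag{5}$$

Narrower sets can be used if the trajectory can be steered into them. Fix a linear surjection $P:\mathbb R^n\to\mathbb R^{n'}$ such that $r$ depends on $x$ only through $Px$. One can always take the identity. For an integral cost, it is natural to let $P$ delete the cost coordinate.

**Definition 4.** Distinct times $t_1,\dots,t_N$ are *jointly free* if $g\mapsto(P\delta x_g(t_1),\dots,P\delta x_g(t_N))$ maps $\mathcal K$ onto $\mathbb R^{n'N}$. For $N=1$, we say that $t_1$ is *free*.

A triple $(t,v,a)$ with $t\in\mathcal T$ and $a>0$ is a *corridor* for $\mathbf h$ if, for some $\varepsilon>0$, the vector $v$ is available on the sets

$$\big\{(x,t+s):\ 0\le s\le a\tau_i^2,\ \ \big|P\big(x-\bar x_i(t)-sf(\bar x(t),v,t)\big)\big|\le\varepsilon\tau_i^2\big\}.\tag{6}$$

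Thus a corridor leaves room for a needle of length $a\tau_i^2$ with values close to $v$.

## 4. Main Result

**Theorem 1.** *Let $(\bar x,\bar u)$ be a regular Pontryagin minimizer in Problem (1), and let $\mathbf h$ be a critical sequence with limit $h$. Let $(t_j,v_j,a_j)$, $j=1,\dots,N$, be corridors for $\mathbf h$ at jointly free times, where $N=0$ is allowed. Then there is $\lambda\in\Lambda$ such that*

$$\max_{v\in\Theta_{\mathbf h}(t)}\mathcal H(\bar x(t),v,\psi(t),t)=\mathcal H(\bar x(t),\bar u(t),\psi(t),t)\qquad\forall\,t\in\mathcal T,\tag{7}$$

$$\Omega_\lambda[h]^2\ \ge\ 2\sum_{j=1}^N a_j\,\Delta\mathcal H_\lambda(t_j,v_j).\tag{8}$$

For $N=0$, no controllability is assumed and (8) reads $\Omega_\lambda[h]^2\ge0$. At the control value of a corridor, the Weierstrass inequality may fail. In that case, (8) bounds its violation by the second variation.

**Corollary 1.** *If $(\bar x,\bar u)$ is a normal Pontryagin minimizer, then $\Lambda$ is a single ray, on which $\lambda^0>0$. Its elements satisfy the maximum condition over $\widehat\Theta(t)$ for all $t\in\mathcal T$, and they satisfy (8) for all data as in Theorem 1. In particular, $\Omega_\lambda\ge0$ on $\mathcal K$.*

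By (5), this contains Theorem 1 of [1]. The proof rests on four lemmas, in all of which the process is regular.

**Lemma 1.** *There are $\rho>0$, measurable index sets $\hat J(t)\supseteq J(t)$, and a mapping $\sigma(\xi,\omega,t)\in\mathbb R^m$, defined for $|\xi|,|\omega|\le\rho$ and $t\in\mathcal T$, with the following properties. The mapping is measurable in $t$. It and its derivatives in $(\xi,\omega)$ up to order two are bounded and continuous in $(\xi,\omega)$, uniformly in $t$. Moreover, $\sigma(0,0,t)=\bar u(t)$, the derivative $\sigma'_\omega(0,0,t)$ is the identity, and*

$$
\begin{aligned}
r^j(\bar x(t)+\xi,\sigma(\xi,\omega,t),t)&=r^j(t)+(r^j)'_u(t)\,\omega, && j\in\hat J(t),\\
r^j(\bar x(t)+\xi,\sigma(\xi,\omega,t),t)&<0, && j\notin\hat J(t).
\end{aligned}\tag{9}
$$

**Proof.** For $\gamma\in\Gamma$, put $I=J(\gamma)$ and $B=(r^I)'_u(\gamma)^*$. Since $B^*B$ is invertible, the equation

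$$r^I(x+\xi,u+\omega+B\kappa,t)=r^I(x,u,t)+(r^I)'_u(x,u,t)\,\omega$$

has a unique small solution $\kappa$ for $(x,u,t)$ in a compact neighborhood of $\gamma$ and small $(\xi,\omega)$. Its derivatives in $(\xi,\omega)$ up to order two are continuous in all variables. At $(\xi,\omega)=0$, both $\kappa$ and $\kappa'_\omega$ vanish. Shrink the neighborhoods so that the constraints with $j\notin I$ stay negative.

Finitely many of these neighborhoods cover $\Gamma$. For each $t\in\mathcal T$, take the first one containing $(\bar x(t),\bar u(t),t)$, and set $\hat J(t)=I$ and $\sigma=\bar u(t)+\omega+B\kappa$. $\square$

Derivatives of $\sigma$ will be taken at $(0,0,t)$. For $h\in\mathcal X$, put $\omega_h=\delta u-\sigma'_\xi\delta x$. Differentiating (9) gives, for $j\in\hat J(t)$,

$$
\begin{gathered}
(r^j)'_x+(r^j)'_u\sigma'_\xi=0,\qquad (r^j)'_w\delta w=(r^j)'_u\omega_h,\\
(r^j)''_{ww}[\delta w]^2+(r^j)'_u\sigma''[(\delta x,\omega_h)]^2=0.
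\end{gathered}\tag{10}
$$

Let $F(x,\omega,t)=f(x,\sigma(x-\bar x(t),\omega,t),t)$, with derivatives in $(x,\omega)$ taken at $(\bar x(t),0,t)$. Then $\dot{\delta x}=F'_x\delta x+f'_u\omega_h$, so $h\mapsto(\delta x_0,\omega_h)$ is an isomorphism of $\mathcal X$. Let $\Phi(t,s)$ be the transition matrix of $F'_x$, and define

$$A=E'_{x_0}+E'_{x_1}\Phi(1,0),\qquad b(t,v)=E'_{x_1}\Phi(1,t)\Delta f(t,v),$$

$$\delta^2x_h(t)=\frac12\int_0^t\Phi(t,s)F''[(\delta x,\omega_h)]^2ds,\qquad S(h)=E'_{x_1}\delta^2x_h(1)+\frac12E''[\delta p]^2.$$

The quadratic mapping $S:\mathcal X\to\mathbb R^{1+k}$ is continuous.

**Lemma 2.** *A vector $\lambda\neq0$ belongs to $\Lambda$ if and only if it is nonnegative on $C$, $\lambda A=0$, and $\langle\lambda,b(t,v)\rangle\ge0$ for all $t\in\mathcal T$ and $v\in U^\circ(\bar x(t),t)$. For $\lambda\in\Lambda$, all $v\in\mathbb R^m$, $h\in\mathcal X$ and $g\in\mathcal N_r$,*

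$$\langle\lambda,b(t,v)\rangle=-\Delta\mathcal H_\lambda(t,v),\qquad 2\langle\lambda,S(h)\rangle=\Omega_\lambda[h]^2,\qquad \langle\lambda,E'\delta p_g\rangle=0.\tag{11}$$

**Proof.** Under (3), relations (10) give $\nu r'_x=-\psi f'_u\sigma'_\xi$. Then (2) is equivalent to $\psi(t)=-\lambda E'_{x_1}\Phi(1,t)$ together with $\lambda A=0$. This proves necessity and the first identity.

Conversely, define $\psi$ by this formula, so that (4) holds. The points of $U(\bar x(t),t)$ near $\bar u(t)$ are regular. Hence $\bar u(t)$ is a local maximizer of $\mathcal H$ on that set, and the Lagrange multiplier rule gives a unique $\nu(t)$ satisfying (3). The Gram matrices of the active gradients have uniformly bounded inverses, by regularity and the compactness of $\Gamma$. Thus $\nu$ is measurable and bounded, and (2) follows as above.

By (3) and (10), we have $\psi F''[(\delta x,\omega_h)]^2=(\mathcal H''_{ww}-\nu r''_{ww})[\delta w]^2$, which gives the second identity. The third follows from $\langle\lambda,E'\delta p_g\rangle=-\int_0^1\nu r'_u\omega_g\,dt$. $\square$

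Call $g\in\mathcal K$ *simple* if $\omega_g$ is bounded and there is $\varepsilon>0$ such that $\omega_g(t)=0$ for a.e. $t$ at which some $r^j(t)$ lies in $(-\varepsilon,0)$.

**Lemma 3.** *Let $T_0\subset[0,1]$ be finite and contain $0$ and $1$. Every $g\in\mathcal K$ is a limit in $\mathcal X$ of simple elements having the same values of $\delta x$ on $T_0$.*

**Proof.** The sets $D_s=\{t:|\omega_g(t)|\le s,\ r^j(t)\notin(-1/s,0)\ \forall j\}$, $s\in\mathbb N$, increase to a set of full measure. For scalar $a\in L_\infty$, put

$$\ell(a)=\Big(\int_0^t\Phi(t,t')f'_u(t')\,a(t')\,\omega_g(t')\,dt'\Big)_{t\in T_0}.$$

The finite-dimensional spaces $Y_s=\{\ell(a):a=0\text{ off }D_s\}$ increase, so they are constant from some $s_0$ on. The vector

$$\ell(1-\mathbf 1_{D_s})=\lim_{s'\to\infty}\ell(\mathbf 1_{D_{s'}}-\mathbf 1_{D_s})$$

belongs to $Y_{s_0}$ and tends to zero as $s\to\infty$. It therefore equals $\ell(a_s)$, where $a_s=0$ off $D_{s_0}$ and $\|a_s\|_{L_\infty}\to0$.

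Keep $\delta x_0$ and replace $\omega_g$ by $(\mathbf 1_{D_s}+a_s)\omega_g$. This preserves $\delta x$ on $T_0$. For large $s$, the scalar factor is nonnegative, so (10) shows that the new element lies in $\mathcal K$. These elements are simple and converge to $g$. $\square$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{1+k}$. Case (B) of the next lemma is needed in Section 5.

**Lemma 4.** *Let $(\bar x,\bar u)$ be a regular Pontryagin minimizer, and consider either of the following cases.*

*(A) The data of Theorem 1 are given, $V(t)=\Theta_{\mathbf h}(t)$, and $\hat h\equiv0$.*

*(B) $h_i=h\in\mathcal K$, $\tau_i=1/i$, $N=0$, $V(t)=U^\circ(\bar x(t),t)$, and $\hat h$ maps $\mathbb B$ continuously into a finite-dimensional subspace $W\subseteq\mathcal N_0$.*

*Then there is a unit vector $\lambda\in\Lambda$ such that $\Delta\mathcal H_\lambda(t,v)\le0$ for all $t\in\mathcal T$ and $v\in V(t)$, and*

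$$\Omega_\lambda[h+\hat h(\lambda)]^2\ge2\sum_{j=1}^Na_j\Delta\mathcal H_\lambda(t_j,v_j).$$

**Proof.** Assuming the contrary, we construct feasible processes of lower cost.

STAGE 1. *A finite set of variations.* Let $Y$ consist of the coordinate vectors generating $C$, the columns of $A$ and $-A$, and all $b(t,v)$ with $t\in\mathcal T$ and $v\in V(t)$. For $\mu\in\mathbb B$, put

$$G_0(\mu)=S(h+\hat h(\mu))+\sum_{j=1}^Na_jb(t_j,v_j).$$

By Lemma 2, (5) and our assumption, each unit vector $\mu$ with $\langle\mu,G_0(\mu)\rangle\ge0$ satisfies $\langle\mu,y\rangle<0$ for some $y\in Y$. By compactness, $y$ can always be taken from one finite set $Y_0\subseteq Y$. Write $s^-=\max\{-s,0\}$. For large $M$, the continuous mapping $G(\mu)=G_0(\mu)+M\sum_{y\in Y_0}\langle\mu,y\rangle^-y$ satisfies

$$\langle\mu,G(\mu)\rangle<0\qquad\text{for }|\mu|=1.\tag{12}$$

Collecting terms, we have

$$G(\mu)=S(h+\hat h(\mu))+A\xi(\mu)+\sum_{j=1}^{N'}\alpha_j(\mu)b(t_j,v_j)+c(\mu).\tag{13}$$

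Here $\xi$, $\alpha_j\ge0$ and $c:\mathbb B\to C$ are continuous. We have $\alpha_j\equiv a_j$ for $j\le N$, while $t_j\in\mathcal T$ and $v_j\in V(t_j)$ for $j>N$. Add a small positive constant to the cost component $c^0$ of $c$. Then $c^0>0$ on $\mathbb B$, and (12) still holds.

STAGE 2. *Simple directions.* Form a finite list $g_1,\dots,g_l\in\mathcal K$ from the generators of the critical sequence, from a basis of $W$ and its negatives in case (B), and from preimages of the coordinate vectors and their negatives under the map in Definition 4 if $N>0$. Write $g(z)=\sum z^\iota g_\iota$. Then $h_i+\hat h(\mu)=g(z_i(\mu))$, where the continuous mappings $z_i:\mathbb B\to\mathbb R^l_+$ converge uniformly to some $z$.

By Lemma 3, replace each $g_\iota$ by a nearby simple element with the same $\delta x$ at $0,1,t_1,\dots,t_{N'}$, and keep the notation. In (13), replace the first term by the new $S(g(z(\mu)))$. If the approximation is close enough, (12) persists. The points $\bar x_i(t_j)$ are unaffected. Put

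$$\zeta(t,\mu)=\delta^2x_{g(z(\mu))}(t)+\Phi(t,0)\xi(\mu)+\sum_{j:\,t_j<t}\alpha_j(\mu)\Phi(t,t_j)\Delta f(t_j,v_j).$$

Taking positive and negative parts of coordinates, we find a continuous $\beta:\mathbb B\to\mathbb R^l_+$ such that

$$P\delta x_{g(\beta(\mu))}(t_j)=-P\zeta(t_j,\mu),\qquad j\le N.\tag{14}$$

If $N=0$, take $\beta=0$. Set $\theta=\theta_i(\mu)=\tau_iz_i(\mu)+\tau_i^2\beta(\mu)$. Then $g(\theta)\in\mathcal K$.

STAGE 3. *Perturbed trajectories.* Let $I_{ij}(\mu)$ be half-open intervals of length $\tau_i^2\alpha_j(\mu)$. Those with the same $t_j$ are placed consecutively, in the order of $j$, starting at $t_j$. For large $i$ they are disjoint, and $I_{ij}=[t_j,t_j+a_j\tau_i^2)$ for $j\le N$.

Given measurable functions $u_j$ with $|u_j-v_j|\le\eta_i\le1$, solve $\dot x=f(x,u,s)$ with $x(0)=\bar x(0)+\delta x_{g(\theta)}(0)+\tau_i^2\xi(\mu)$ and

$$u=\begin{cases}u_j(s), & s\in I_{ij}(\mu),\\ \sigma(x-\bar x(s),\omega_{g(\theta)}(s),s) & \text{elsewhere.}\end{cases}\tag{15}$$

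All estimates below are uniform in $\mu$ and in the functions $u_j$. Let $\tilde x$ be the solution obtained by using the second line of (15) at all times. By Lemma 1 and Taylor's formula,

$$\tilde x=\bar x+\delta x_{g(\theta)}+\tau_i^2\big(\delta^2x_{g(z(\mu))}+\Phi(\cdot,0)\xi(\mu)\big)+o(\tau_i^2).$$

The intervals have total length $O(\tau_i^2)$. By Gronwall's inequality, for large $i$ the solution $x$ exists on $[0,1]$, has a Lipschitz constant $L$ independent of $i$, and satisfies $x-\tilde x=O(\tau_i^2)$. In particular,

$$\|x-\bar x-\tau_i\delta x_{g(z_i(\mu))}\|_C\le R_0\tau_i^2,\tag{16}$$

where $R_0$ does not depend on $\eta_i$. The difference $\Delta x=x-\tilde x$ satisfies

$$\dot{\Delta x}=F'_x\Delta x+\sum_j\mathbf 1_{I_{ij}}(s)\big(\Delta f(s,v_j)+O(\eta_i+\tau_i)\big)+O(\tau_i^3),\qquad \Delta x(0)=0.$$

Suppose now that $\eta_i\to0$. Since each $t_j$ is a Lebesgue point, integration gives

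$$x(t)=\bar x(t)+\delta x_{g(\theta)}(t)+\tau_i^2\zeta(t,\mu)+o(\tau_i^2),\qquad t\in\{t_1,\dots,t_{N'},1\},\tag{17}$$

and consequently

$$E(p)=E'\delta p_{g(\theta)}+\tau_i^2\big(G(\mu)-c(\mu)\big)+o(\tau_i^2).\tag{18}$$

Outside the intervals $I_{ij}$, the mixed constraints hold for large $i$. To see this, use (9). For $j\in J(s)$, the term $(r^j)'_u\omega_{g(\theta)}$ is nonpositive or zero, as required, by (10). For $j\in\hat J(s)\setminus J(s)$, simplicity gives a fixed $\varepsilon>0$ such that either $\omega_{g(\theta)}(s)=0$ or $r^j(s)\le-\varepsilon$, while $\omega_{g(\theta)}=O(\tau_i)$.

STAGE 4. *Feasible needles.* Define closed sets $Z_{ij}$ on which $v_j$ is available, as follows.

- For $j\le N$, take the sets (6).
- For $j>N$ in case (A), take the balls of radius $R\tau_i^2$ about $(\bar x_i(t_j),t_j)$.
- In case (B), take the balls of radius $R\tau_i$ about $(\bar x(t_j),t_j)$. Here availability follows from the lower semicontinuity of $U^\circ$.

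By (16), we can fix $R$, independently of $\eta_i$, so that

$$(x(s),s)\in Z_{ij}\qquad\text{for }s\in I_{ij}(\mu)\tag{19}$$

whenever $j>N$. Next, choose $\eta_i\to0$ such that $\operatorname{dist}(v_j,U^\circ)<\eta_i$ on $Z_{ij}$ for all $j$ and all large $i$.

For $j\le N$, relations (14) and (17) give $Px(t_j)=P\bar x_i(t_j)+o(\tau_i^2)$. Also, $\dot x=f(\bar x(t_j),v_j,t_j)+o(1)$ on $I_{ij}$. Thus (19) holds for these $j$ as well when $i$ is large.

Let $O_{ij}$ be the open ball of radius $\eta_i$ about $v_j$, and put

$$V_{ij}(x,s)=\begin{cases}\operatorname{clos}\big(U^\circ(x,s)\cap O_{ij}\big), & (x,s)\in Z_{ij},\\ \operatorname{clos}O_{ij}, & (x,s)\notin Z_{ij}.\end{cases}$$

This mapping has nonempty compact values. It is lsc because $U^\circ$ is lsc, $O_{ij}$ is open and $Z_{ij}$ is closed.

Let $\mathcal S$ be the set of $L$-Lipschitz arcs $y$ with $|y(0)-\bar x(0)|\le1$. It is convex and compact in the uniform norm. We use the following theorem [14]: *an lsc mapping from a compact metric space to the nonempty closed decomposable subsets of $L_1([0,1];\mathbb R^m)$ has a continuous selection.* A set is decomposable if it is closed under gluing two of its elements along a measurable set.

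Assign to $y\in\mathcal S$ the set of measurable selections of $s\mapsto V_{ij}(y(s),s)$. This set is nonempty, closed and decomposable. The assignment is lsc: if $y_\kappa\to y$ and $u$ is a selection for $y$, then measurable nearest points to $u(s)$ in $V_{ij}(y_\kappa(s),s)$ converge to $u$ pointwise and boundedly, hence in $L_1$. We obtain continuous mappings $u_{ij}:\mathcal S\to L_1$ with $u_{ij}[y](s)\in V_{ij}(y(s),s)$ a.e.

STAGE 5. *A fixed point.* Let $X_i(\mu,y)\in\mathcal S$ be the trajectory of Stage 3 with $u_j=u_{ij}[y]$, and let $p$ be its endpoint vector. By Gronwall's inequality, $X_i$ is continuous on $\mathbb B\times\mathcal S$. By (18),

$$G_i(\mu,y):=\tau_i^{-2}\big(E(p)-E'\delta p_{g(\theta_i(\mu))}\big)+c(\mu)\to G(\mu)$$

uniformly. Hence (12) holds for $G_i$ when $i$ is large.

Let $\Pi$ be the metric projection onto $\mathbb B$. By Schauder's theorem, the mapping

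$$(\mu,y)\mapsto\big(\Pi(\mu+G_i(\mu,y)),\,X_i(\mu,y)\big)$$

has a fixed point in $\mathbb B\times\mathcal S$. At this point, either $G_i=0$, or $|\mu|=1$ and $G_i$ is a positive multiple of $\mu$. The second alternative contradicts (12). Therefore

$$E(p)=E'\delta p_{g(\theta)}-\tau_i^2c(\mu)\in-C,\qquad \varphi(p)\le-\tau_i^2c^0(\mu)<0.$$

Since $x=y$, inclusion (19) gives $u(s)\in U^\circ(x(s),s)$ a.e. on the intervals $I_{ij}$. The process is therefore feasible. As $i\to\infty$, the controls stay bounded and $\|x-\bar x\|_C+\|u-\bar u\|_{L_1}=O(\tau_i)$. This contradicts minimality. $\square$

**Proof of Theorem 1.** Apply case (A) of Lemma 4, and note that $\bar u(t)\in\Theta_{\mathbf h}(t)$ by (5). $\square$

**Proof of Corollary 1.** Theorem 1 with $h_i=0$ and $N=0$ gives $\Lambda\ne\emptyset$. By the last identity in (11) and normality, an element of $\operatorname{span}\Lambda$ with $\lambda^0=0$ is zero. Hence $\Lambda$ is one ray, and all applications of Theorem 1 produce the same multiplier up to a positive factor. $\square$

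The next proposition tests membership in the new sets by means of derivatives of $r$. Part (a) is an inward pointing condition. Part (b) is related to Avakov's 2-regularity [17].

**Proposition 1.** *Let the process be regular, $t\in\mathcal T$ and $v\in U(\bar x(t),t)$. Take all derivatives of $r$ at $(\bar x(t),v,t)$.*

*(a) Suppose that $(r_2)'_u$ is onto, and that $h\in\mathcal K$ and $\eta\in\mathbb R^m$ satisfy $(r_2)'_w(\delta x_h(t),\eta)=0$ and $(r^j)'_w(\delta x_h(t),\eta)<0$ for every inequality active at $v$. Then $v\in\Theta_{\mathbf h}(t)$ for each critical sequence with limit $h$.*

*(b) Suppose that $q_1=0$ and $t$ is free. Let $K=\ker r'_u$, and let $\pi$ be the orthogonal projection onto $Y=(\operatorname{im}r'_u)^\perp$. If the linear map*

$$\delta w\mapsto\big(r'_w\delta w,\ \pi r''_{ww}[\delta w,(0,\cdot)]\big|_K\big)\in\mathbb R^q\times\operatorname{Hom}(K,Y)\tag{20}$$

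*is onto, then $v\in\widehat\Theta(t)$.*

**Proof.** (a) On the balls in Definition 3, we have $(x,s)=(\bar x(t)+\tau_i\delta x_h(t),t)+o(\tau_i)$ uniformly. Hence $r_2(x,v+\tau_i\eta,s)=o(\tau_i)$. The implicit function theorem gives $u=v+\tau_i\eta+o(\tau_i)$ with $r_2(x,u,s)=0$. For large $i$, all inequalities are strict at this point, so $u\in U_R(x,s)$.

(b) We may assume $Y\ne\{0\}$, since otherwise $v$ is regular. Regularity of the process gives $m\ge q$, so $\dim K\ge\dim Y$. Put $B(\zeta)=\frac12\pi r''_{uu}[\zeta]^2$ for $\zeta\in K$. Choose $\zeta_0$ at which $B'$ has maximal rank, and a linear map $L:K\to Y$ that sends $\ker B'(\zeta_0)$ onto a complement of $\operatorname{im}B'(\zeta_0)$.

We claim that, for some $c>0$ and all small $\varepsilon>0$, the values of $B+\varepsilon L$ at points where it is a submersion cover a ball of radius $c\varepsilon$. By the rank theorem, $B$ has the form $(\zeta',\zeta'')\mapsto(\zeta',0)$ in local coordinates near $\zeta_0$ and $B(\zeta_0)$. In these coordinates, $B+\varepsilon L$ reads

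$$\big(\zeta'+\varepsilon\phi_1(\zeta,\varepsilon),\ \varepsilon\phi_2(\zeta,\varepsilon)\big),$$

where $\phi_1,\phi_2$ are smooth. The derivative $(\phi_2)'_{\zeta''}(\zeta_0,0)$ is onto by the choice of $L$. Thus, for small $\varepsilon$, the map $(\zeta'+\varepsilon\phi_1,\phi_2)$ is a submersion near $\zeta_0$ and covers a fixed ball. This proves the claim.

Choose $\delta w=(\xi,\eta)$ that (20) sends to $(0,L)$. Fix $\varepsilon$. As $s\downarrow0$, the functions

$$s^{-2}\,r\big(\bar x(t)+s\varepsilon\xi+s^2\chi,\ v+s(\varepsilon\eta+\zeta)+s^2\eta',\ t+s^2\vartheta\big)\tag{21}$$

of $(\zeta,\eta',\chi,\vartheta)\in K\times\mathbb R^m\times\mathbb R^n\times\mathbb R$ converge in $C^1$ on bounded sets to

$$\tfrac12r''_{ww}[\varepsilon\delta w+(0,\zeta)]^2+r'_u\eta'+r'_x\chi+r'_t\vartheta.$$

The projection of this limit onto $Y$ is $B(\zeta)+\varepsilon L\zeta+\pi r'_x\chi+\pi r'_t\vartheta$ plus a constant. Moreover, $\pi r'_x$ is onto by (20). Hence, for all $(\chi,\vartheta)$ in a closed ball of radius $c'\varepsilon$ about some point $(\chi_\varepsilon,0)$, the limit has a zero at which its derivative in $(\zeta,\eta')$ is onto. Here $c'>0$ does not depend on $\varepsilon$. By compactness and the implicit function theorem, the same holds for (21) when $s$ is small, with zeros in a set that is bounded for fixed $\varepsilon$. These zeros give regular feasible controls within $O(s)$ of $v$.

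Take $\varepsilon_i\to0$, and then $s_i\to0$ sufficiently fast. We find that $v$ is available, through points of $U_R$, on balls of radius $\rho_i=c'\varepsilon_is_i^2$ about points $(\bar x(t)+\xi_i,t)$ with $|\xi_i|=O(\varepsilon_is_i)$. Put $\tau_i=\varepsilon_i^{3/4}s_i$. Then $\xi_i=o(\tau_i)$ and $\tau_i^2=o(\rho_i)$. Since $t$ is free, there is a critical sequence with limit zero and $P\delta x_{h_i}(t)=P\xi_i/\tau_i$. As $U_R$ depends on $x$ only through $Px$, we get $v\in\Theta_{\mathbf h}(t)$. $\square$

**Corollary 2.** *Let $r$ be of class $C^\infty$, with $q_1=0$ or $q_2=0$. For almost every $(D,d)\in\mathbb R^{q\times m}\times\mathbb R^q$, the mixed constraints given by $r+Du+d$ have the following property. For all $C^2$ data $f,\varphi,e$, every normal Pontryagin minimizer satisfies the maximum condition over the entire set $U(\bar x(t),t)$ at almost every free time $t$. The same multiplier satisfies $\Omega_\lambda\ge0$ on $\mathcal K$.*

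**Proof.** Fix $t$. If $q_2=0$, Sard's theorem shows that, for almost all $(D,d)$, the active gradients with respect to $w$ are linearly independent at every feasible $w$. Then some $(\xi,\eta)$ is strictly inward for all active constraints. If $t$ is free, there is $h\in\mathcal K$ with $P\delta x_h(t)=P\xi$, and Proposition 1(a) applies.

If $q_1=0$, note that $(w,D,d)\mapsto(r+Du+d,\ r'_u+D)$ is a submersion. By parametric transversality, for almost all $(D,d)$ the resulting map of $w$ is transversal to $\{0\}\times\Sigma$, for each manifold $\Sigma$ of matrices of fixed rank. The normal space to $\Sigma$ is $\operatorname{Hom}(K,Y)$. Thus (20) is onto at every feasible $w$, and Proposition 1(b) applies if $t$ is free.

The set of $(t,D,d)$ for which these rank conditions fail at some $w$ does not involve $f,\varphi,e$. It is a projection of a Borel set, hence Lebesgue measurable. By Fubini's theorem, for almost every $(D,d)$ the conditions hold for almost all $t$. At each such free time in $\mathcal T$, we have $\widehat\Theta(t)=U(\bar x(t),t)$. Apply Corollary 1. $\square$

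**Remark 2.** Consider a regular minimizer in a problem with an integral cost and fixed endpoints. Suppose that the linearized system for $Px$, restricted by the equalities defining $\mathcal N_r$, is controllable on $[0,t]$ and on $[t,1]$. Then the process is normal, $\mathcal N\subseteq\mathcal K$ by (11), and $t$ is free.

Global regularity, unlike the rank conditions just used, is not generic. For the constraint $\phi(u)\le x$, a nondegenerate local minimum of $\phi$ gives a point of $U\setminus\Theta$ that persists under small perturbations.

We close the section with three examples on sharpness.

**Example 1.** Let $\gamma>0$ and $1\le\kappa\le2$. With state $(y,z)$ and no endpoint constraints, minimize $\gamma y(0)^2-z(1)+z(0)$ subject to

$$\dot y=0,\qquad \dot z=u,\qquad u^2-u=0,\qquad u(z^2-|y|^{2\kappa})+u-1\le0.$$

The control $0$ is always feasible, and the control $1$ is feasible exactly when $|z|\le|y|^\kappa$. For small $y$, the largest possible increase of $z$ is $2|y|^\kappa$. Therefore the zero process is a Pontryagin minimizer if and only if $\kappa=2$ and $\gamma\ge2$, and it is then a global minimizer.

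The zero process is normal, and every time is free. With $\lambda^0=1$, we have $\mathcal H=u$, $\Theta(0,t)=\{0\}$, $\mathcal K=\{\delta u=0\}$, and $\Omega_\lambda[h]^2=2\gamma\,\delta y^2$ on $\mathcal K$. Thus the conditions of [1] hold for all $\gamma$ and $\kappa$.

If $\kappa<2$, take $\delta x_{h_i}=(1,0)$. Then $1\in\Theta_{\mathbf h}(t)$, and (7) rejects the process. If $\kappa=2$, take $\delta x_{h_i}=(1,-a\tau_i/2)$ with $0<a<2$. Then $(t,1,a)$ is a corridor, and (8) gives $\gamma\ge a$. Hence Theorem 1 rejects every nonoptimal member of the family.

The case $\kappa=\gamma=2$ shows that the factor $2$ in (8) cannot be increased. It also shows that "every $R$" in Definition 3 cannot be replaced by "some $R$".

**Example 2.** Availability cannot be defined with $U$ in place of $U^\circ$. Minimize $-y(1)$ subject to $\dot y=u_1$, $\dot z=u_2$, $y(0)=z(0)=0$ and

$$u_1^2-u_1=0,\qquad (1-u_1)u_2+u_1(u_2^2-y^2)=0,\qquad u_1u_2z+u_1-1\le0.$$

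The feasible controls are $0$ and those points $(1,\pm y)$ for which $u_2z\le0$. Along a feasible process, $z\dot z\le0$, so $z\equiv0$. Then $y\dot y=0$, so $y\equiv0$. The zero process is thus the only feasible one, and it is normal, with $\mathcal H=u_1$. The maximum condition fails at $(1,0)$, although $\operatorname{dist}((1,0),U(y,z,t))\le|y|$ everywhere.

**Example 3.** Corollary 2 fails when both types of constraints are present. Take the state $(y_1,y_2,z)$ and a smooth $r$ such that

- $r_1=(u-y_1,-u-y_2)$ and $r_2=u^2-z$ for $|u|\le1$;
- $r_1=(-1,-1)$ and $r_2=u-3$ for $u$ near $3$.

Let $\dot y=0$ and $\dot z=\phi(u)$, where $\phi\ge0$ is smooth, is supported in $(-\frac12,\frac12)$, and has $\phi(0)>0$. Minimize $|y(0)|^2-z(1)+z(0)$ with no endpoint constraints.

The variable $z$ can increase only while $0\le z\le|y|^2$. Hence $\bar x=0$, $\bar u=3$ is a global minimizer. It is normal and all times are free, but the maximum condition fails at the feasible control $0$. After a small perturbation $Du+d$, the constraints near $u=0$ regain their form under a shift of $u$ and an affine change of the state, and the regular control near $3$ persists. The same construction therefore works for all small $(D,d)$.

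## 5. Abnormal Case

When $\operatorname{rank}Q<k$, the cone $\Lambda$ may contain two opposite vectors, and the inequality $\Omega_\lambda[h]^2\ge0$ then holds trivially for one of them. The index approach [15,16] restores its content by restricting the multipliers. Write $\operatorname{ind}_X\Omega$ for the supremum of the dimensions of the subspaces of $X$ on which $\Omega$ is negative definite.

The second-order inequality in [1, Theorem 2] uses the index bound $k-\operatorname{rank}Q$ on $\mathcal N$. It assumes that $f$ and $r_2$ are affine in $u$, that $r_1$ is convex in $u$, and that $U$ is uniformly bounded and globally regular. None of these assumptions is needed. The maximum condition in the next theorem is (4); we do not assert (7) together with the index bound.

**Theorem 2.** *Let $(\bar x,\bar u)$ be a regular Pontryagin minimizer, and let $d=\dim\operatorname{span}\Lambda$. For every $h\in\mathcal K$, there is $\lambda\in\Lambda$ such that*

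$$\Omega_\lambda[h]^2\ge0,\qquad \operatorname{ind}_{\mathcal N_0}\Omega_\lambda\le d-1,\qquad \operatorname{ind}_{\mathcal N}\Omega_\lambda\le k-\operatorname{rank}Q.$$

**Proof.** By (11), $\Lambda$ annihilates the image of $\mathcal N_r$ under $h\mapsto E'\delta p$. This image has dimension $\operatorname{rank}Q+\dim(\mathcal N/\mathcal N_0)$. Hence

$$d-1+\dim(\mathcal N/\mathcal N_0)\le k-\operatorname{rank}Q,$$

and the third inequality follows from the second.

For $\varepsilon\ge0$, put $X_\varepsilon=\{\lambda\in\Lambda:|\lambda|=1,\ \Omega_\lambda[h]^2\ge-\varepsilon\}$. This set is compact by Lemma 2 and nonempty by Theorem 1. Suppose that $\operatorname{ind}_{\mathcal N_0}\Omega_\lambda\ge d$ for all $\lambda\in X_0$. By compactness, the same holds with $\mathcal N_0$ replaced by a finite-dimensional subspace $W\subseteq\mathcal N_0$.

Define vectors $\ell_\mu\in W$ and symmetric operators $T_\mu$ on $W$, both linear in $\mu\in\mathbb R^{1+k}$, by

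$$2\langle\mu,S(h+g)\rangle=2\langle\mu,S(h)\rangle+2\langle\ell_\mu,g\rangle+\langle T_\mu g,g\rangle,\qquad g\in W.$$

By compactness again, there is $\varepsilon>0$ such that $T_\lambda$ has at least $d$ eigenvalues below $-\varepsilon$ for every $\lambda\in X_\varepsilon$. Let $B_\mu=(T_\mu+\varepsilon I)^-$ be the negative part of $T_\mu+\varepsilon I$. This operator is positive semidefinite and depends continuously and semialgebraically on $\mu$.

The union of the affine spaces $\ell_\mu+\ker B_\mu$, over the unit vectors $\mu\in\operatorname{span}\Lambda$ with $\operatorname{rank}B_\mu\ge d$, is semialgebraic. Its dimension is at most $(d-1)+(\dim W-d)<\dim W$. Choose $\zeta\in W$ outside this union, with $|\zeta|<\varepsilon$. For $M>0$, put

$$\hat h(\mu)=MB_\mu(\zeta-\ell_\mu).$$

Then $\langle\ell_\mu,\hat h\rangle\le\langle\zeta,\hat h\rangle\le\varepsilon|\hat h|$ and $\langle T_\mu\hat h,\hat h\rangle\le-\varepsilon|\hat h|^2$. For every unit vector $\lambda\in\Lambda$, it follows that

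$$\Omega_\lambda[h+\hat h(\lambda)]^2\le\Omega_\lambda[h]^2+\varepsilon-\varepsilon\big(|\hat h(\lambda)|-1\big)^2.$$

The right-hand side is negative outside $X_\varepsilon$. On $X_\varepsilon$, the norm of $B_\lambda(\zeta-\ell_\lambda)$ is bounded away from zero, so the right-hand side is negative there too when $M$ is large. This contradicts case (B) of Lemma 4. $\square$

## 6. Conclusions

For a regular Pontryagin minimizer, the maximum condition and the second-order condition carry information about nonregular controls. Controls that are available on neighborhoods much wider than the square of a critical displacement enter the maximum condition. At jointly free times, controls available at the quadratic scale itself enter the second-order inequality, with a sharp constant. For generic smooth constraints of a single type, normal minimizers satisfy the classical maximum condition at almost all free times. The index conditions for abnormal minimizers hold under regularity along the process alone.

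## References

1. Arutyunov, A.V.; Karamzin, D.Y.; Pereira, F.L. Maximum principle and second-order optimality conditions in control problems with mixed constraints. *Axioms* **2022**, *11*, 40.
2. Arutyunov, A.V.; Karamzin, D.Y.; Pereira, F.L. Maximum principle in problems with mixed constraints under weak assumptions of regularity. *Optimization* **2010**, *59*, 1067–1083.
3. Arutyunov, A.V.; Karamzin, D.Y.; Pereira, F.L.; Silva, G.N. Investigation of regularity conditions in optimal control problems with geometric mixed constraints. *Optimization* **2016**, *65*, 185–206.
4. Bonnans, J.F.; Dupuis, X.; Pfeiffer, L. Second-order necessary conditions in Pontryagin form for optimal control problems. *SIAM J. Control Optim.* **2014**, *52*, 3887–3916.
5. Milyutin, A.A.; Osmolovskii, N.P. *Calculus of Variations and Optimal Control*; American Mathematical Society: Providence, RI, USA, 1998.
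6. Osmolovskii, N.P. Necessary quadratic conditions of extremum for discontinuous controls in optimal control problems with mixed constraints. *J. Math. Sci.* **2012**, *183*, 435–576.
7. Ioffe, A.D. Towards the theory of strong minimum. A view from variational analysis. *arXiv* **2019**, arXiv:1904.10647.
8. Milyutin, A.A. *Maximum Principle in a General Optimal Control Problem*; Fizmatlit: Moscow, Russia, 2001. (In Russian)
9. Dmitruk, A.V.; Osmolovskii, N.P. Local minimum principle for an optimal control problem with a nonregular mixed constraint. *arXiv* **2022**, arXiv:2202.01707.
10. Becerril, J.A.; Cortez, K.L. Nondegeneracy conditions for control problems with nonregular mixed constraints. *arXiv* **2026**, arXiv:2608.13834.
11. Sussmann, H.J. Needle variations and almost lower semicontinuous differential inclusions. *Set-Valued Anal.* **2002**, *10*, 233–285.
12. Biswas, M.H.A.; de Pinho, M.R. A nonsmooth maximum principle for optimal control problems with state and mixed constraints: convex case. *arXiv* **2013**, arXiv:1303.2486.
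13. Kaskosz, B.; Łojasiewicz, S., Jr. A maximum principle for generalized control systems. *Nonlinear Anal.* **1985**, *9*, 109–130.
14. Fryszkowski, A. Continuous selections for a class of non-convex multivalued maps. *Studia Math.* **1983**, *76*, 163–174.
15. Agrachev, A.A.; Gamkrelidze, R.V. Quasi-extremality for control systems. *J. Sov. Math.* **1991**, *55*, 1849–1864.
16. Arutyunov, A.V. Second-order conditions in extremal problems. The abnormal points. *Trans. Am. Math. Soc.* **1998**, *350*, 4341–4365.
17. Avakov, E.R. Extremum conditions for smooth problems with equality-type constraints. *USSR Comput. Math. Math. Phys.* **1985**, *25*, 24–32.
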